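# The exact solvable zone for scalable global synchronization of saturated discrete-time double integrators via linear protocols with random input losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far random input losses can enlarge the gain zone of the scale-free linear protocols of Liu, Saberi and Stoorvogel for saturated discrete-time double integrators. Each input is applied with probability $\mu\in(0,1)$, independently over time, and is otherwise replaced by zero. Each agent knows which input it applied. We prove that the protocols synchronize almost surely, from every initial condition and on every graph with a directed spanning tree, if and only if they do so without saturation and their gains satisfy
$$\frac{k_2}{k_1}\ \ge\ 1+\frac{1-\mu}{6\mu}.$$
As $\mu\to1$, this bound tends to $1$, whereas the known loss-free threshold is $3/2$. Every locally stabilizing gain becomes globally synchronizing under sufficiently rare losses, and no other gain works for any $\mu$. We also find the critical moment of the peak synchronization error. For single-axis agents, the lower bounds extend to linear protocols of any order with stable internal dynamics.

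## 1 Introduction

Global synchronization of multi-agent systems (MAS) with saturating actuators can be achieved by linear protocols when the agents are double integrators. Static protocols were given for undirected or detailed balanced graphs in [9, 12]. Liu, Saberi and Stoorvogel [7, 8] developed *scale-free* protocols, which use an additional information exchange and work on directed graphs of any size.

The protocols of [7] have a position gain $k_1$ and a velocity gain $k_2$. The following is known about these gains.

1. By [7], global synchronization holds in the zone $0<k_1<1$, $(1+k_1-k_2)^2<1-k_1$, which has area $4/3$. That paper also singles out the point $(1,2)$.
2. Local synchronization requires the gains to lie in the triangle
$$\mathcal T=\{(k_1,k_2):\ 0<k_1<k_2<2+k_1/2\},$$
which has area $4$.
3. For one saturated double integrator, Yang, Stoorvogel and Saberi [13] showed that gains in $\mathcal T$ are globally stabilizing if $k_2/k_1>3/2$, and produce nonzero periodic solutions if $k_2/k_1<3/2$. Related network results are in [11, 12].

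These periodic solutions also occur under the protocols of [7], so half of $\mathcal T$ is out of reach. Excluding a null set of initial conditions does not recover all of $\mathcal T$, since periodic solutions can be attracting (Section 4).

In this paper, we keep the protocols and let inputs be lost at random. The losses may come from an unreliable actuator link or be introduced on purpose. This loss model is standard for unsaturated systems [3, 10]. Bounded inputs with losses were studied in [2] for Lyapunov stable plants, a class that excludes the double integrator. Our contributions are as follows.

- We find the exact solvable zone for almost sure global synchronization, for every loss probability in $(0,1)$. It is the same for all graphs, and for full- and partial-state coupling. These zones fill $\mathcal T$ as the loss probability tends to zero.
- We show that the peak error has finite moments below an explicit order, and can have infinite moments above it.
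- For single-axis agents, we show that no linear protocol with stable internal dynamics tolerates all loss probabilities, or keeps all these moments finite.

The recurrence argument follows Lamperti's method [6]. A similar balance between noise and a bounded rate of dissipation occurs in Hairer's work on heat baths [5]. The steps specific to our problem are a steering lemma and the computation of the mean energy lost at a switching.

### Notations and definitions

A matrix is Schur stable if its eigenvalues lie in the open unit disc. We write $\otimes$ for the Kronecker product, $\mathbb P$ for probability and $\mathbb E$ for expectation. The map $\sigma$ clips each component of a vector to $[-1,1]$. Balls are closed and centered at the origin.

A graph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$. Its Laplacian $L$ has entries $\ell_{ii}=\sum_j a_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$. A root is a node from which every node can be reached.

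## 2 Problem formulation

Consider $N$ agents
$$x_i(k+1)=Ax_i(k)+B\hat u_i(k),\qquad \hat u_i(k)=\gamma_i(k)\,\sigma(u_i(k)),\qquad y_i=Cx_i, \tag{1}$$
where $x_i\in\mathbb R^{2n}$, $u_i\in\mathbb R^n$ and
$$A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad B=\begin{pmatrix}0\\ I\end{pmatrix}.$$
We take $C=I$ for full-state coupling and $C=(I\ \ 0)$ for partial-state coupling.

For each $i$, the variables $\gamma_i(0),\gamma_i(1),\ldots\in\{0,1\}$ are independent, with $\mathbb P(\gamma_i(k)=1)=\mu\in(0,1)$. Losses at different agents may be dependent. The model of [7] is the case $\mu=1$.

Agent $i$ knows its applied input $\hat u_i$ and a bound $D_{\rm in}(i)\ge\sum_j a_{ij}$. It receives
$$\zeta_i=\sum_j a_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_j a_{ij}(\xi_i-\xi_j),$$
where $\xi_j$ is specified by the protocol.

**Definition 1.** The set $\mathbb G^N$ consists of the graphs on $N\ge2$ nodes that have a root. As in [7], one root $\theta$ is selected. It uses $u_\theta\equiv0$ and $\xi_\theta\equiv0$. We write $\bar x_i=x_i-x_\theta$.

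**Problem 1.** The *scalable almost sure global state synchronization problem* is to ensure that
$$\mathbb P\Big(\lim_{k\to\infty}\bar x_i(k)=0\ \text{ for all } i\Big)=1$$
for every $N$, every graph in $\mathbb G^N$, every root $\theta$, and every initial condition of the agents and protocols.

Let $K=-(k_1I\ \ k_2I)$. To describe the problem without saturation, take $n=1$ and one loss sequence $\gamma$, and put
$$\Pi_{k,l}=(A+\gamma(k-1)BK)\cdots(A+\gamma(l)BK),\qquad \Pi_k=\Pi_{k,0},$$
$$\lambda=\inf_{k\ge1}\tfrac1k\,\mathbb E\log\|\Pi_k\|\in[-\infty,\infty).$$
We use two published facts about products of bounded i.i.d. matrices. First, $k^{-1}\log\|\Pi_k\|\to\lambda$ almost surely [4]. Second, if $\Pi_k\to0$ almost surely, then $\lambda<0$ [1]. Thus $\lambda<0$ means exactly that the unsaturated loop converges almost surely.

For $k_1\neq0$, we also put
$$\tau=\frac{k_2}{k_1},\qquad \kappa=\frac{1-\mu}{\mu},\qquad \nu=\frac{3(\tau-1)}{\kappa}-\frac12. \tag{2}$$

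## 3 Protocol design

### 3.1 Full-state coupling

We use the first protocol of [7], driven by the applied input.

> **Linear Protocol 1: Full-state coupling.** For $i\ne\theta$, let $\xi_i=\chi_i$ and
> $$\chi_i(k+1)=A\chi_i(k)+B\hat u_i(k)+\frac{A\big(\zeta_i(k)-\hat\zeta_i(k)\big)}{1+D_{\rm in}(i)},\qquad u_i(k)=K\chi_i(k).$$

**Theorem 1.** *Let $0<\mu<1$ and $k_1,k_2\in\mathbb R$. Protocol 1 solves Problem 1 if and only if*
$$\lambda<0\qquad\text{and}\qquad \frac{k_2}{k_1}\ge1+\frac{1-\mu}{6\mu}. \tag{3}$$
*The first condition implies $(k_1,k_2)\in\mathcal T$. If (3) fails, the protocol fails on every graph in $\mathbb G^N$. If only the second condition fails, there are initial conditions from which the errors are unbounded with probability arbitrarily close to one.*

The second condition in (3) is $\nu\ge0$. We have no closed formula for $\lambda$, but the following consequence is explicit.

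**Corollary 1.** *Protocol 1 solves Problem 1 whenever $(k_1,k_2)\in\mathcal T$ and*
$$0<\frac{1-\mu}{\mu}<\frac{(k_2-k_1)(4+k_1-2k_2)}{2k_1}. \tag{4}$$
*Hence the union of the solvable zones over $\mu\in(0,1)$ is exactly $\mathcal T$.*

**Theorem 2.** *Assume (3), fix any graph in $\mathbb G^N$, and let $Y=\sup_{k,i}\|\bar x_i(k)\|$ under Protocol 1. If $0<r<\nu$, then $\mathbb E Y^r<\infty$ for all initial conditions. If $r>\nu$, then $\mathbb EY^r=\infty$ for some initial conditions.*

The proofs rest on five lemmas about the single loop
$$x(k+1)=Ax(k)+\gamma(k)B\,\sigma\big(Kx(k)+b(k)\big),\qquad x=(p,q)^{\rm T}\in\mathbb R^2. \tag{5}$$
For $b=0$, it is convenient to put
$$d=k_2-k_1,\qquad P=p+q,\qquad z=k_1P+dq=-Kx,$$
$$S(P,q)=(P+q,\,q),\qquad J(P,q)=(P,\,q-\sigma(z)).$$
One step of (5) is then $S$ if $\gamma=0$, and $S\circ J$ if $\gamma=1$. The triangle $\mathcal T$ is given by $d>0$ and $0<k_1<4-2d$.

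**Lemma 1.** *(a) If $\lambda<0$, then $(k_1,k_2)\in\mathcal T$.*

*(b) If (5) with $b=0$ converges to zero almost surely from each initial state, then $\lambda<0$.*

*Proof.* (a) Fix a realization with infinitely many applied inputs and $\Pi_k\to0$. Since $\det A=1$ and $\det(A+BK)=1-d$, we have $0<d<2$. Also $k_1\ne0$, since otherwise both matrices fix $(1,0)^{\rm T}$.

In the unsaturated loop, let $\eta_j$ be the velocity after the $j$th applied input, and let $l_j\ge1$ be the time from that input to the next applied one. Then
$$\eta_{j+1}=(2-d-k_1l_j)\eta_j-(1-d)\eta_{j-1}.$$
The values $\eta_0=q(0)$ and $\eta_1$ can be prescribed through $x(0)$.

If $k_1<0$, put $\omega_j=\eta_j$. If $k_1\ge4-2d$, put $\omega_j=(-1)^j\eta_j$. In both cases,
$$\omega_{j+1}=a_j\omega_j-(1-d)\omega_{j-1},\qquad a_j\ge2-d.$$
Take $\omega_0=\omega_1=1$. For $d\le1$, the sequence is nondecreasing. For $d>1$, induction gives $\omega_{j+1}\ge(2-d)+(d-1)=1$. Both conclusions contradict $\Pi_k\to0$.

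(b) If some finite product of $A$ and $A+BK$ vanishes, it almost surely occurs as a factor of $\Pi_k$, and $\lambda=-\infty$. Assume that no such product vanishes.

By Fubini's theorem, for almost every realization, almost every initial state converges to zero. Convergent solutions eventually stop saturating, and there are countably many finite saturation patterns. Hence there are a time $l$ and a set of convergent initial states of positive measure such that no saturation occurs from time $l$ on, and $x(l)=\Lambda x(0)+c$. Here $c$ is fixed and $\Lambda$ is a fixed product of $A$ and $A+BK$.

Differences of points of this set span $\mathbb R^2$, so $\Pi_{k,l}\Lambda\to0$. If $A+BK$ is invertible, then $\Pi_k\to0$ follows. Otherwise $A+BK$ has rank one. Choose $l'\ge l$ with $\gamma(l')=1$. The nonzero matrices $\Pi_{l'+1,l}\Lambda$ and $\Pi_{l'+1}$ have the same range, so again $\Pi_k\to0$. Thus $\lambda<0$ by [1]. ∎

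**Lemma 2.** *Let $(k_1,k_2)\in\mathcal T$ and $b=0$. Every state of (5) can be brought arbitrarily close to zero by a finite sequence of values $\gamma(k)\in\{0,1\}$.*

*Proof.* Let $\mathcal R$ be the closure of the reachable set, in the coordinates $(P,q)$. It is invariant under $S$ and $S\circ J$. Suppose that $0\notin\mathcal R$.

For $q\ne0$, let $m=\lfloor|q|\rfloor+1$, and let $G_q$ be the closure of $q\mathbb Z+m\mathbb Z$. We claim that
$$(P,q)\in\mathcal R\quad\Longrightarrow\quad (P+G_q)\times\{q\}\subset\mathcal R. \tag{6}$$
By symmetry, assume $q>0$. Use $l_0$ zeros, $m$ ones, $l_1$ zeros, $m$ ones and $l_2$ zeros. For a fixed large $l_0$ and all large $l_1$, the first $m$ applied inputs equal $-1$ and the next $m$ equal $1$. The final state is
$$\big(P+c+l_1(q-m)+l_2q,\ q\big),$$
with $c\in G_q$ fixed. Since $q-m<0<q$, the numbers $l_1(q-m)+l_2q$, with $l_1$ large and $l_2\ge0$, are dense in $G_q$. This proves (6).

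Since $-q\in G_q$, and $S$ fixes the points with $q=0$, the set $\mathcal R$ is invariant under $S^{-1}$. It is therefore also invariant under $J$.

*Case $d<1$.* There is a point of $\mathcal R$ with $z\ne0$, since $S$ changes $z$ by $k_1q$. The map $J$ fixes $P$ and sends $z$ to $z-d\sigma(z)$. Its iterates therefore have distinct velocities $q_j$, converging to some $q_\infty$.

The group $G_q$ is $\mathbb R$ if $q$ is irrational. Otherwise it is $(m/l)\mathbb Z$, where $l$ is the denominator of $q/m$. Since the $q_j$ are distinct and bounded, the spacing of $G_{q_j}$ tends to zero. By (6), $\mathcal R$ contains the line $q=q_\infty$.

Applying $J$ to this line produces every velocity in $[q_\infty-1,q_\infty+1]$. Using (6) at the irrational velocities, we see that $\mathcal R$ contains this whole strip. Repeating the argument gives $\mathcal R=\mathbb R^2$, a contradiction.

*Case $d\ge1$.* Here $d<2$ and $k_1<2$. The set $\mathcal R$ has points with $q\ne0$, and powers of $S$ move each of them into $|P|\le|q|$. As $\mathcal R$ is closed and omits the origin, one of these points minimizes $|q|>0$.

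The map $S$ changes $z/q$ by $k_1<2$, so we may choose this point with $0<z/q<2$. Then $|q-\sigma(z)|<|q|$, and minimality forces $\sigma(z)=q$. Thus $z/q\in[1,2)$ and
$$|k_1P|=|z-dq|<|q|.$$
Applying $J$ twice gives first $(P,0)$ and then $(P,-\sigma(k_1P))$. Minimality now forces $P=0$, a contradiction. ∎

**Lemma 3.** *Let $\lambda<0$, and let $b$ be deterministic and exponentially decaying. For each ball $\mathcal B$, there are a time $k_0$, a number $\eta>0$ and a ball $\mathcal B'$ with the following property. A solution of (5) that is in $\mathcal B$ at a time $k\ge k_0$ has conditional probability at least $\eta$ of remaining in $\mathcal B'$ and converging to zero.*

*Proof.* Choose $l$ with $\mathbb E\log\|\Pi_l\|<0$, and then $a\in(0,1]$ with $\mathbb E\|\Pi_l\|^a<1$. By submultiplicativity, $\sum_k\mathbb E\|\Pi_k\|^a<\infty$. The solution $\tilde x$ of (5) without saturation, started from a given state at time $k$, therefore satisfies
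$$\mathbb E\sum_{j\ge k}\|\tilde x(j)\|^a\le c\Big(\|\tilde x(k)\|^a+\sum_{j\ge k}|b(j)|^a\Big).$$
Suppose that $\|\tilde x(k)\|<\delta$, with $\delta$ small and $k$ large. By Markov's inequality, with probability at least $1/2$ the sum on the left is so small that $\|\tilde x(j)\|\le1$ and $|K\tilde x(j)+b(j)|\le1$ for all $j\ge k$. On this event, $\tilde x$ solves (5) and tends to zero.

By Lemmas 1 and 2 and compactness, there is $l_0$ such that, when $b=0$, each point of $\mathcal B$ is brought into $\|x\|<\delta/2$ by a sequence of length at most $l_0$. Since $\sigma$ is Lipschitz, at sufficiently late times the same sequence brings it into $\|x\|<\delta$ in the presence of $b$. These finite trajectories stay in a fixed ball. We can take $\eta=\frac12\min(\mu,1-\mu)^{l_0}$. ∎

We next study large states. Let $k_1>0$, and let $b$ be bounded by a constant. After dividing $x$ by $\mu$, the loop takes the form
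$$\begin{aligned}
&p(k+1)=p(k)+q(k),\qquad q(k+1)=q(k)+g(k)s(k),\\
&s(k)=-\operatorname{sgn}w(k)\quad\text{if } |w(k)|\ge c_0,\qquad w=p+\tau q,
\end{aligned} \tag{7}$$
for some $c_0>0$. Here $g=\gamma/\mu$ has mean $1$ and variance $\kappa$. When $|w(k)|<c_0$, we allow $s(k)\in[-1,1]$ to be any function of the past. The constants below depend only on $\tau,\mu,c_0$ and on the moment being estimated.

Define
$$E_\pm=\tfrac12q^2\pm\big(p+\tfrac12q\big).$$
Let the *energy* $E$ be $\max(3,E_+)$ for $w\ge0$, and $\max(3,E_-)$ for $w<0$. Call a state a *launch state* if $|q|\ge2c_0$ and $\frac12\le w/q\le3$. At such a state, $E=\frac12v^2+O(v)$, where $v=|q|$.

From any initial state, let $t$ be the first $k\ge0$ with $\operatorname{sgn}(w(0))\,w(k)<c_0$. We call the motion up to time $t+1$ a *passage*. Each step changes $w$ by $q+O(1)$ and $q$ by $O(1)$. At time $t+1$, the value $w$ therefore lies between $q$ and $2q$, up to $O(1)$. Thus a passage ends at a launch state or in a fixed ball.

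Before time $t$, the input $s$ is constant. Hoeffding's inequality applied to $w(k)$ shows that $t$ has an exponential tail, uniformly on bounded sets of initial states.

**Lemma 4.** *For a passage from a launch state with large speed $v$, the energy change satisfies*
$$\begin{aligned}
\mathbb E\,\Delta E&=\big(\kappa-2(\tau-1)\big)v+O(v^{3/4}),\\
\mathbb E(\Delta E)^2&=\tfrac23\kappa v^3+O(v^{11/4}),\qquad \mathbb E|\Delta E|^3=O(v^{9/2}).
\end{aligned}$$

*Proof.* By symmetry, take $q(0)=v>0$. Let $\tilde q,\tilde w$ describe the motion with $s\equiv-1$. It agrees with (7) up to time $t$.

*Step 1: a typical passage.* Let $\Omega$ be the event
$$|\tilde q(k)-(v-k)|\le v^{3/4}\qquad(0\le k\le3v).$$
On $\Omega$, the sequence $\tilde w$ increases for $k\le v/2$, and $\tilde w(k)=vk-k^2/2+O(v^{7/4})$ for $k\le3v$. Consequently,
$$t=2v+O(v^{3/4}),\qquad q(t)=-v+O(v^{3/4}),\qquad \max_{k\le t+1}|p(k)|=\tfrac12v^2+O(v^{7/4}). \tag{8}$$
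Hoeffding's inequality gives $\mathbb P(\Omega^c)\le e^{-c\sqrt v}$. It also gives
$$\mathbb P(t>k)\le\mathbb P(\tilde w(k)\ge0)\le e^{-ck}\qquad(k\ge3v).$$
The state is polynomially bounded in $v$ and $t$. Hence the contribution of $\Omega^c$ to any moment below is smaller than every power of $1/v$.

*Step 2: the overshoot is almost uniform.* Put $U=(c_0-w(t))/v$. We claim that
$$\mathbb P(U\le a)=a+O(v^{-1/4})\qquad\text{uniformly for }a\in[0,1]. \tag{9}$$
Let $h=\lfloor v^{3/4}\rfloor$. Choose at least $v/8$ disjoint pairs of times $(l,l+h)$ in $[0,v/2]$. Condition on the sum of $\gamma$ over each pair, and on all unpaired values up to time $3v$. Let $m$ be the number of pairs with sum one.

Outside an event of probability $O(e^{-c\sqrt v})$, we have $m\ge c'v$, and the conditioning is compatible with some outcome in $\Omega$. Fix such a conditioning. At most $h$ pairs straddle any given time, so exchanges within pairs change $\tilde q(k)$ by at most $h/\mu$. Thus (8) holds, with larger constants, for every compatible outcome.

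Moving an applied input from $l$ to $l+h$ leaves the later velocities unchanged and increases the later positions by $h/\mu$. For $v\le k\le3v$, we therefore have
$$\tilde w(k)=W(k)+\frac h\mu X,$$
where $W$ is fixed and $X$ is binomial with parameters $m$ and $1/2$. Over the possible range of $t$, we have $W(k-1)-W(k)=v+O(v^{3/4})$.

The event $t=k$ is
$$c_0-W(k-1)\le \frac h\mu X<c_0-W(k).$$
These events divide the values of $X$ into consecutive blocks of length $\mu v^{1/4}+O(1)$, apart from two end blocks that may be shorter. In each full block, the condition $U\le a$ selects a fraction $a+O(v^{-1/4})$ of the values.

The binomial probabilities are unimodal, with maximum $O(v^{-1/2})$. Replacing them by their block averages costs $O(v^{1/4}v^{-1/2})$ in total variation. The end blocks have mass at most of the same order. This proves (9).

*Step 3: the energy balance.* For $k<t$, one step changes $E_+$ by
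$$(1-g(k))\big(q(k)-\tfrac12g(k)\big).$$
This has conditional mean $\kappa/2$ and conditional variance $\kappa q(k)^2+O(1+|q(k)|)$. Hence
$$E_+(t)-E_+(0)=\tfrac12\kappa t+M_t$$
for a martingale $M$. Optional stopping, Step 1 and Burkholder's inequality give
$$\mathbb EM_t=0,\qquad \mathbb EM_t^2=\tfrac23\kappa v^3+O(v^{11/4}),\qquad \mathbb E|M_t|^3=O(v^{9/2}).$$
Here we used $\sum_{k<2v}(v-k)^2=\frac23v^3+O(v^2)$.

At the switching,
$$E_-(t)-E_+(t)=-2w(t)+(2\tau-1)q(t).$$
On $\Omega$ we have $0<U\le1+O(v^{-1/4})$, so (9) gives $\mathbb Ew(t)=-v/2+O(v^{3/4})$. The switching term therefore has mean $-2(\tau-1)v+O(v^{3/4})$.

Finally, $E_-(t+1)-E_-(t)$ has conditional mean $\kappa/2$ unless $|w(t)|<c_0$. By (9), this exception has probability $O(v^{-1/4})$.

On $\Omega$, we have $E(t+1)=E_-(t+1)$, and all the terms other than $M_t$ are $O(v)$. Adding them proves the three estimates. ∎

**Lemma 5.** *Consider (7), with $\nu$ given by (2).*

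*(a) If $\nu\ge0$, there is a ball $\mathcal B$ that is reached almost surely from every state. Given $0<r<\nu$, it can be chosen so that the largest norm attained before reaching it has a finite $r$th moment, uniformly on bounded sets of initial states.*

*(b) If $\nu<0$, the solution starting at $w=q=v$ is unbounded with probability tending to one as $v\to\infty$.*

*(c) If $r>\nu\ge0$, that solution satisfies $\mathbb E\sup_k|p(k)|^r=\infty$ for large $v$.*

*Proof.* Note that $\kappa-2(\tau-1)=\frac23\kappa(1-\nu)$, and that $\Delta E=O(v^{7/4})$ on $\Omega$. Taylor's formula and Lemma 4 give, for each real $r\neq0$,
$$\mathbb E\,\Delta(E^r)=\tfrac23\kappa\,vE^{r-1}\big[r(r-\nu)+O(v^{-1/4})\big], \tag{10}$$
$$\mathbb E\,\Delta(\log\log E)=-\frac{2\kappa v}{3E}\Big[\frac{\nu}{\log E}+\frac1{(\log E)^2}+O(v^{-1/4})\Big]. \tag{11}$$

Let $E_j$ and $v_j$ be the energy and speed after $j$ passages. Stop this sequence when $E_j\le R$. We choose $R$ so large that every end state with $E>R$ is a launch state, and that the main terms dominate in the instances of (10) and (11) used below. On stopping, the state lies in a fixed ball $\mathcal B$. The first passage has finite moments of all orders, so we may start at a launch state with $E_0>R$.

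(a) By (11), the stopped sequence $\log\log E_j$ is a nonnegative supermartingale. Almost surely, it is bounded and its conditional decrements have a finite sum. Before stopping, these decrements are bounded away from zero on bounded energy ranges. Hence stopping occurs almost surely.

Now let $0<r<r'<\nu$. By (10), $E_j^{r'}$ is a supermartingale with conditional decrement at least $c/v_j$ before stopping. Summing over the passages before stopping, we get
$$\mathbb P\big(\sup_jE_j\ge a\big)\le (E_0/a)^{r'},\qquad \mathbb E\sum_j v_j^{-1}\le E_0^{r'}/c.$$
In a typical passage, the largest norm is $O(E_j)$ by (8). The complementary event contributes $O(1/v_j)$ to its conditional $r$th moment. The two displayed bounds therefore prove the moment assertion.

(b) Take $r=\nu/2<0$. By (10), $E_j^r$ is a positive supermartingale. The probability of stopping is at most $(E_0/R)^r$, which tends to zero as $v\to\infty$. On the event of never stopping, the decrement argument from (a) shows that $E_j$ is almost surely unbounded.

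(c) By (10), the stopped sequence $E_j^r$ is a submartingale, and by (a) it stops almost surely. If $\mathbb E\sup_jE_j^r$ were finite, dominated convergence would give $E_0^r\le R^r$, which is false.

Apply (8) to the first passage that starts with energy at least $a$. For large $a$, this gives
$$\mathbb P\big(\sup_k|p(k)|\ge a/2\big)\ge\tfrac12\,\mathbb P\big(\sup_jE_j\ge a\big).$$
Integrating against $a^{r-1}\,da$ proves (c). ∎

*The proof of Theorem 1.* We begin with the error coordinates of [7]. Let $\hat L$ be $L$ with row and column $\theta$ removed, and put
$$\bar D=I-\operatorname{diag}\big(1+D_{\rm in}(i)\big)_{i\ne\theta}^{-1}\,\hat L.$$
This matrix is nonnegative with row sums at most one. Since $\theta$ reaches every node, it is Schur stable.

The stacked errors $e_i=\bar x_i-\chi_i$ satisfy
$$e(k+1)=(\bar D\otimes A)e(k).$$
Thus $e$ is deterministic and decays exponentially. Each of the $n$ axes of each $\bar x_i$ obeys (5), with $b$ the corresponding component of $-Ke_i$.

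Assume (3). Lemma 1(a) gives $k_1>0$. By Lemma 5(a), each axis visits a fixed ball at arbitrarily late times. By Lemma 3, its conditional probability of converging to zero is at least $\eta$ at each late visit. Lévy's zero–one law shows that it converges almost surely. There are finitely many axes, so the network synchronizes almost surely.

Conversely, on any graph in $\mathbb G^N$ we can choose $\chi_i(0)=\bar x_i(0)$. This gives $b=0$ and leaves the initial states in (5) arbitrary. Lemma 1(b) shows that $\lambda<0$ is necessary. Lemma 5(b) shows that $\nu\ge0$ is necessary, and proves the last assertion. ∎

*The proof of Corollary 1.* In $\mathcal T$, the quadratic form
$$V(x)=\mu k_1\big(p+(\tau-\tfrac12)q\big)^2+\big(1-\tfrac\mu4(2k_2-k_1)\big)q^2$$
is positive definite. Expanding gives
$$\mathbb EV\big((A+\gamma BK)x\big)-V(x)=-\mu^2\left[\frac{(k_2-k_1)(4+k_1-2k_2)}{2k_1}-\kappa\right](Kx)^2.$$
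Under (4), the bracket is positive. Since $Kx=KAx=0$ implies $x=0$, the expectation of $V$ contracts strictly in two steps. Jensen's inequality gives $\lambda<0$.

Moreover, $4+k_1-2k_2<4$, so (4) implies $\tau-1>\kappa/2$. Hence (3) holds. Every gain in $\mathcal T$ satisfies (4) for $\mu$ close to one, and Theorem 1 excludes all other gains. ∎

*The proof of Theorem 2.* The case $r>\nu$ is Lemma 5(c), with $e=0$.

For $0<r<\nu$, consider one axis. Take $\mathcal B$ from Lemma 5(a), and $\mathcal B',k_0,\eta$ from Lemma 3. The motion up to the first visit to $\mathcal B$ after $k_0$ has a peak with finite $r$th moment.

After that, consider the excursions that start on leaving $\mathcal B'$ and end on reaching $\mathcal B$. Their expected number is at most $1/\eta$. Each starts in a fixed bounded set, so its peak has a uniformly bounded conditional $r$th moment. Summing over the excursions and the axes gives $\mathbb EY^r<\infty$. ∎

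**Remark 1.** Lemma 4 explains the jump at $\mu=1$. A switching changes the energy by approximately $-2(\tau-\frac12-U)v$. Without losses, a solution can repeat the same overshoot $U\in(0,1)$ forever, which leads to the threshold $3/2$. Any positive loss probability makes $U$ almost uniform at large speeds, which lowers the threshold to $1$. The energy fluctuations caused by the losses add the term $\kappa/6$.

### 3.2 Partial-state coupling

Choose $F$ such that $A-FC$ is Schur stable. The second protocol of [7], driven by the applied input, is as follows.

> **Linear Protocol 2: Partial-state coupling.** For $i\ne\theta$, let $\xi_i=(\chi_i^{\rm T},\hat u_i^{\rm T})^{\rm T}$, split $\hat\zeta_i$ accordingly, and set
> $$\begin{aligned}
> \hat x_i(k+1)&=(A-FC)\hat x_i(k)+\frac{B\hat\zeta_{i2}(k)+F\zeta_i(k)}{1+D_{\rm in}(i)},\\
> \chi_i(k+1)&=A\chi_i(k)+B\hat u_i(k)+A\hat x_i(k)-\frac{A\hat\zeta_{i1}(k)}{1+D_{\rm in}(i)},\\
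> u_i(k)&=K\chi_i(k).
> \end{aligned}$$

**Theorem 3.** *Theorems 1 and 2 and Corollary 1 hold for Protocol 2.*

*The proof of Theorem 3.* Put $e=\bar x-\chi$ and $\bar e=((I-\bar D)\otimes I)\bar x-\hat x$. Then
$$e(k+1)=(\bar D\otimes A)e(k)+(I\otimes A)\bar e(k),\qquad \bar e(k+1)=\big(I\otimes(A-FC)\big)\bar e(k).$$
Again, $e$ is deterministic, decays exponentially, and vanishes for a suitable initial protocol state. Apart from $u_i=K(\bar x_i-e_i)$, these are the only properties of the protocol used in Section 3.1. ∎

### 3.3 Protocols of arbitrary order

Take $n=1$, and consider the graph with one edge from the root to one follower. For the general class of linear protocols in [7], the follower's protocol reduces to
$$x_c(k+1)=\tilde A x_c(k)+\tilde B\hat u(k)+\tilde C\bar x(k),\qquad u=K_cx_c. \tag{12}$$
We say that it has *stable internal dynamics* if $\tilde A$ is Schur stable. Protocols 1 and 2 have this property.

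In that case, the equation $\Sigma A=\tilde A\Sigma+\tilde C$ has a unique solution. Define the effective gains by $(g_1\ \ g_2)=-K_c\Sigma$.

**Theorem 4.** *Suppose that (12) has stable internal dynamics and, for some $\mu\in(0,1)$, synchronizes this graph almost surely from every initial condition. Then*
$$g_1>0,\qquad \frac{g_2}{g_1}\ge1+\frac{1-\mu}{6\mu}.$$
*Define $\nu$ by (2) with $\tau=g_2/g_1$. For each $r>\nu$, the peak error has an infinite $r$th moment for some initial condition. In particular, no such protocol works for all $\mu\in(0,1)$.*

*The proof of Theorem 4.* The variable $\tilde x=x_c-\Sigma\bar x$ satisfies
$$\tilde x(k+1)=\tilde A\tilde x(k)+(\tilde B-\Sigma B)\hat u(k).$$
Choose $\tilde x(0)=0$, and write $\bar x=(p,q)^{\rm T}$. Then $u=-g_1p-g_2q+b$, where $b=K_c\tilde x$ depends only on the past and is bounded independently of $\bar x(0)$.

If $g_1=0$, then $\bar x=(1,0)^{\rm T}$ gives an unsynchronized equilibrium.

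If $g_1<0$, start from $(p_0,0)^{\rm T}$. As long as $u\ge1$, we have $q\ge0$ and $p\ge p_0+q(q-1)/2$. For large $p_0$, these inequalities keep $u\ge1$ forever, so synchronization fails.

Hence $g_1>0$, and the loop has the form (7) with $\tau=g_2/g_1$. Parts (b) and (c) of Lemma 5 complete the proof. ∎

## 4 Numerical examples

The following cases are exact calculations. They apply to both protocols, on every graph in $\mathbb G^N$.

### Case I: $k_1=0.5$, $k_2=0.52$

Without losses and with $b=0$, start (5) at $x(0)=\frac1{48}(-110,\ 125)^{\rm T}$. The first input is $-5/24$. The next five are strictly saturated at $-1$, and $x(6)=-x(0)$.

The Jacobian over these six steps is $A^5(A+BK)$. It has trace $-1.02$ and determinant $0.98$, so it is Schur stable. This orbit of period $12$ is therefore attracting, and the loss-free protocols fail on an open set of initial conditions.

The right side of (4) equals $0.0692$. Every loss probability in $(0,\,0.06]$ thus gives almost sure synchronization from every initial condition.

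### Case II: $k_1=1$, $k_2=2$

This is the special point of [7]. Since $(A+BK)^2=0$, we have $\lambda=-\infty$, and the unsaturated network tolerates every loss probability below one.

With saturation, Problem 1 is solved if and only if $\mu\ge1/7$. The second moment of the peak error is finite for $\mu>5/11$, and can be infinite for $1/7\le\mu<5/11$.

### Case III: $k_1=1/m$, $k_2=1+1/m$

For integers $m\ge2$, these gains lie inside the zone of [7]. They satisfy
$$(A+BK)A^{m-1}(A+BK)=0,$$
so again $\lambda=-\infty$. Problem 1 is solved if and only if $\mu\ge1/(6m+1)$.

## 5 Conclusion

For Bernoulli input losses that are known locally, we have found the exact zone in which the protocols of [7] achieve almost sure global synchronization. Rare losses extend the solvable gains to the whole local stability triangle, which has three times the area of the original zone, and no loss probability extends them further. The cost is a peak error with only finitely many finite integer moments. For single-axis agents, no linear protocol with stable internal dynamics avoids this cost. We have not treated losses that are correlated in time, or the moment of order exactly $\nu$.
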